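\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\mc}{\mathcal}
\newcommand{\op}{\operatorname}

\begin{document}

\title{A short pathwise convergence proof for the stochastic relaxed forward-backward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic relaxed forward-backward (SRFB) algorithm of Franci and Grammatico seeks an equilibrium of a stochastic Nash game with one projection and one batch of gradients per iteration. Their main theorem asserts almost sure convergence when the pseudogradient is monotone and Lipschitz continuous and the batch size grows.

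We give a short proof of this theorem. Probability is used once, to show that three series of errors converge. The rest is an elementary computation along a fixed sample path. The proof allows more than twice the original step size and covers the original range of the relaxation parameter, except for the endpoint $\delta=1$, where we show that the statement is false. Its first inequality also gives the error bound for the averaged algorithm, in a corrected form.
\end{abstract}

\begin{IEEEkeywords}
Stochastic Nash equilibrium problems, variational inequalities, golden ratio algorithm, almost sure convergence.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Generative Adversarial Networks}
A generative adversarial network (GAN) \cite{goodfellow} consists of a generator, which produces artificial data, and a discriminator, which is trained to tell them from real data. The loss of each network is an expected value that depends on the parameters of both. Training can therefore be viewed as the search for an equilibrium of a two-player game in which only sampled gradients are available.

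\subsection{Stochastic Nash equilibrium problems}
If each loss is convex in the player's own variable, the equilibria are the solutions of a variational inequality. Projected gradient steps can fail on this problem even when it is monotone. In the stochastic relaxed forward-backward (SRFB) algorithm \cite{FG}, each step starts from a running average of the past iterates. The main result of Franci and Grammatico \cite[Th.~1]{FG} is that, with growing batches, this change gives almost sure (a.s.) convergence to an equilibrium.

Their proof derives an energy estimate, inserts a bound on a residual function, takes conditional expectations and applies the Robbins--Siegmund lemma \cite{RS}. It ends with a cluster point whose residual is zero. Convergence of the whole sequence needs one more step, because the cluster point is random, while the null set given by the lemma depends on a solution fixed in advance. The usual remedy passes through a countable dense subset of the solution set \cite[Sec.~2]{CP}.

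\subsection{Contribution}
We prove the theorem, including convergence of the whole sequence, with fewer steps and fewer tools.
\begin{itemize}
\item The error term in the energy estimate is an affine function of the reference solution. We fix a sample path on which its coefficients form convergent series. The estimate then applies to all solutions at once, including the cluster points of that path. This removes the conditional recursion, the Robbins--Siegmund lemma and the density argument. The only limit theorem needed is the convergence of $L^2$-bounded martingales.
\item The estimate is obtained by expanding squares in the increments of the algorithm. The distance from the new iterate to a solution, which earlier proofs introduce by the cosine rule and then eliminate by a convex-combination identity, never appears. We also need no residual function and no nonexpansiveness estimate.
\item The first inequality of the proof also gives the bound for the averaged algorithm \cite[Th.~2]{FG}, without the auxiliary projected sequence used there.
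\end{itemize}
Both statements of \cite{FG} need corrections, which are explained in Remarks~\ref{rem_range} and~\ref{rem_ave}. All references to \cite{FG} are to its arXiv text.

\subsection{Related work}
The SRFB algorithm is a stochastic version of Malitsky's golden ratio algorithm \cite{M}; a version for games with shared constraints is studied in \cite{FGtac}. Like \cite{FG}, we take from \cite[Th.~1]{M} the form of the energy and the idea of testing the previous projection at the new iterate.

Later work on the deterministic algorithm has enlarged the range of the relaxation parameter $\delta$. The value $\delta=1/2$ is treated in \cite{ABM,CLY}, and Soe, Tam and Vetrivel \cite{STV} obtain the sharp range $1/3<\delta<1$. Our energy is a member of the family used in \cite{STV}, which also exploits the second identity in \eqref{eq_incr} below. These results concern exact evaluations of the mapping, and we do not pursue their wider range.

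Growing batches with step sizes bounded away from zero were analyzed for the extragradient method in \cite{IJOT}. The idea of proving a deterministic result under convergent error series, and then verifying this hypothesis almost surely, is well known in stochastic approximation. The closest instance is due to Atchad\'e, Fort and Moulines \cite{AFM}, who use three series like those in \eqref{eq_series} for the proximal gradient method in convex minimization. Our contribution is to carry this idea over to the SRFB algorithm and to shorten the underlying computation.

\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\op{col}$ for the stacking of vectors. The projection $z=\op{proj}_C(w)$ onto a nonempty closed convex set $C$ satisfies
\begin{equation}\label{eq_proj}
\langle z-w,y-z\rangle\geq0\quad\text{for all }y\in C.
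\end{equation}
Young's inequality is $2ab\leq\gamma a^2+b^2/\gamma$, for $\gamma>0$.

\section{Stochastic Nash equilibrium problems}

Each player $i\in\{\mathrm g,\mathrm d\}$ chooses $x_i\in\Omega_i\subseteq\RR^{n_i}$ and pays
\[
\JJ_i(x_i,x_j)=\EE[J_i(x_i,x_j,\xi)],
\]
where $j$ is the opponent and $\xi$ is a random vector. We set $x=\op{col}(x_{\mathrm g},x_{\mathrm d})$ and $\Omega=\Omega_{\mathrm g}\times\Omega_{\mathrm d}$, and keep the setting of \cite{FG}.

\begin{assumption}\label{ass_J}
The sets $\Omega_i$ are nonempty, convex and compact. The functions $\JJ_i$ and $J_i$ are convex and continuously differentiable in $x_i$. Moreover, $J_i$ is measurable, and it is Lipschitz continuous in $x_i$ with a constant that is integrable in $\xi$.
\end{assumption}

\begin{definition}
A point $x^*\in\Omega$ is a stochastic Nash equilibrium (SNE) if $x_i^*$ minimizes $\JJ_i(\cdot,x_j^*)$ over $\Omega_i$ for both players $i$.
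\end{definition}

The pseudogradient of the game is
\[
\FF(x)=\op{col}\big(\EE[\nabla_{x_i}J_i(x_i,x_j,\xi)]\big)_{i\in\{\mathrm g,\mathrm d\}}.
\]
By dominated convergence, its blocks are the gradients $\nabla_{x_i}\JJ_i$. The first-order optimality conditions of the two players then show that $x^*\in\Omega$ is an SNE if and only if
\begin{equation}\label{eq_VI}
\langle\FF(x^*),y-x^*\rangle\geq0\quad\text{for all }y\in\Omega.
\end{equation}
We denote the solution set of \eqref{eq_VI} by $\mc S$.

\begin{remark}\label{rem_exist}
A variational inequality with a continuous mapping on a nonempty compact convex set has a solution \cite[Cor.~2.2.5]{FP}. Hence $\mc S\neq\varnothing$ when $\FF$ is continuous.
\end{remark}

\section{Stochastic relaxed forward-backward algorithms}

At iteration $k$, player $i$ draws samples $\xi_i^{k,1},\dots,\xi_i^{k,N_k}$, where the batch sizes $N_k$ are fixed in advance. The resulting estimate of $\FF(x^k)$ and its error are
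\[
\hat F^k=\frac1{N_k}\sum_{t=1}^{N_k}G^{k,t},\qquad \epsilon^k=\hat F^k-\FF(x^k),
\]
where $G^{k,t}=\op{col}\big(\nabla_{x_i}J_i(x_i^k,x_j^k,\xi_i^{k,t})\big)_{i\in\{\mathrm g,\mathrm d\}}$.

Since $\Omega$ is a product set, the updates of the two players can be written together as
\begin{subequations}\label{eq_algo}
\begin{align}
\bar x^k&=(1-\delta)x^k+\delta\bar x^{k-1},\label{eq_relax}\\
x^{k+1}&=\op{proj}_\Omega(\bar x^k-\lambda\hat F^k),\label{eq_step}
\end{align}
\end{subequations}
with step size $\lambda$ and relaxation parameter $\delta$. Algorithms~\ref{algo_1} and~\ref{algo_2} are the two methods of \cite{FG}.

\begin{algorithm}[t]
\caption{SRFB}\label{algo_1}
Choose $x^0,\bar x^{-1}\in\Omega$.\\
For $k\geq0$, perform \eqref{eq_algo} with growing batch size $N_k$.
\end{algorithm}

\begin{algorithm}[t]
\caption{SRFB with averaging}\label{algo_2}
Choose $x^0,\bar x^{-1}\in\Omega$.\\
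For $k\geq0$, perform \eqref{eq_algo} with a constant batch size.\\
After $K$ iterations, report $X^K=\frac1K\sum_{k=1}^Kx^k$.
\end{algorithm}

\section{Convergence analysis}

\subsection{Basic technical assumptions}
Two further assumptions are shared by the algorithms. Let $\mc F_k$ be the $\sigma$-algebra generated by the initial points and the samples drawn before iteration $k$. Thus $x^k$ is $\mc F_k$-measurable and $\epsilon^k$ is $\mc F_{k+1}$-measurable.

\begin{assumption}\label{ass_mono}
For all $x,y\in\Omega$, $\langle\FF(x)-\FF(y),x-y\rangle\geq0$.
\end{assumption}

\begin{assumption}\label{ass_error}
Given $\mc F_k$, the sample errors $G^{k,t}-\FF(x^k)$, $1\leq t\leq N_k$, are independent, with mean zero and second moment at most $\sigma^2$.
\end{assumption}

The cross terms in $\|\epsilon^k\|^2$ then have conditional mean zero, so
\begin{equation}\label{eq_var}
\EE[\epsilon^k|\mc F_k]=0,\qquad \EE[\|\epsilon^k\|^2|\mc F_k]\leq\sigma^2/N_k.
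\end{equation}
Assumption~\ref{ass_error} is used only through \eqref{eq_var}. An extra constant factor in the variance bound, as in \cite[Rem.~2]{FG}, has no effect on Theorem~\ref{theo_main} or its proof.

\subsection{Convergence of Algorithm~\ref{algo_1}}
For the main theorem we need conditions on the batches, on the regularity of $\FF$ and on the parameters.

\begin{assumption}\label{ass_batch}
There are $a,b,k_0>0$ with $N_k\geq b(k+k_0)^{a+1}$ for all $k\geq1$.
\end{assumption}

\begin{assumption}\label{ass_lip}
There is $\ell>0$ with $\|\FF(x)-\FF(y)\|\leq\ell\|x-y\|$ for all $x,y\in\Omega$.
\end{assumption}

\begin{assumption}\label{ass_par}
$\frac{2}{1+\sqrt5}\leq\delta<1$ and $0<\lambda<\frac1{2\delta\ell}$.
\end{assumption}

\begin{theorem}\label{theo_main}
Under Assumptions~\ref{ass_J}--\ref{ass_par}, the iterates $x^k$ of Algorithm~\ref{algo_1} converge a.s.\ to an SNE.
\end{theorem}
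\begin{proof}
See Appendix~\ref{app_main}.
\end{proof}

\begin{remark}\label{rem_range}
The step sizes $0<\lambda\leq\frac1{2\delta(2\ell+1)}$ of \cite[Th.~1]{FG} all satisfy Assumption~\ref{ass_par}. That statement also admits $\delta=1$, but its proof divides by $1-\delta$, and the conclusion fails at this value. Take $J_i=x_i$, $\Omega_i=[0,100]$ and $x^0=\bar x^{-1}=(100,100)$. Then $\FF\equiv(1,1)$, there is no noise, and the origin is the only SNE. With $\ell=1$, $\delta=1$ and $\lambda=\frac16$, the point $\bar x^k$ never moves, and $x^k=(100-\frac16,100-\frac16)$ for all $k\geq1$.
\end{remark}

\begin{remark}
The players may also use different step sizes $\lambda_i\in(0,\frac1{2\delta\ell})$. In the variables $x_i/\sqrt{\lambda_i}$, their iteration is \eqref{eq_algo} with unit step size, for a game whose pseudogradient is monotone with Lipschitz constant $\ell\max_i\lambda_i$. Theorem~\ref{theo_main} applies to that game.
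\end{remark}

\subsection{Convergence of Algorithm~\ref{algo_2}}
With a constant batch size, accuracy is measured by the gap function
\[
\op{err}(x)=\sup_{p\in\Omega}\langle\FF(p),x-p\rangle.
\]

\begin{assumption}\label{ass_ave}
$0\leq\delta<1$ and $\lambda>0$. The diameter of $\Omega$ is at most $R$, and $\EE[\|\hat F^k\|^2]\leq B$ for all $k$.
\end{assumption}

\begin{theorem}\label{theo_ave}
Let $c=\frac{2-\delta^2}{1-\delta}$. Under Assumptions~\ref{ass_J}--\ref{ass_error} and~\ref{ass_ave}, Algorithm~\ref{algo_2} satisfies, for all $K\geq1$,
\[
\EE[\op{err}(X^K)]\leq\frac12\left(\frac{cR^2}{\lambda K}+(2B+\sigma^2)\lambda\right).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app_ave}.
\end{proof}

\begin{remark}\label{rem_ave}
In \cite[Th.~2]{FG}, the expected gap is stated to equal $\frac{cR}{\lambda K}+(2B^2+\sigma^2)\lambda$. The proof there derives an upper bound, with $R$ standing for the squared diameter and $B^2$ for the second moment. With that reading, our bound is half of theirs. With $R$ and $B$ as defined, the printed expression is not an upper bound. In the game of Remark~\ref{rem_range} with $\delta=0$, $\lambda=2$ and $K=1$, the gap is $196$, while the expression equals $100\sqrt2+16$.
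\end{remark}

\section{Conclusion}
The SRFB algorithm converges along every sample path on which three series of errors converge, and growing batches make this happen almost surely. Since the sampling model enters nowhere else, an extension to biased or dependent samples only requires checking the same three series.

\appendices

\section{Preliminary results}

We use the classical convergence theorem for $L^2$-bounded martingales \cite[Sec.~12.1]{W}, applied to each coordinate.

\begin{lemma}\label{lem_mart}
Let $v^k$ be $\mc F_{k+1}$-measurable random vectors with $\EE[v^k|\mc F_k]=0$ and $\sum_k\EE[\|v^k\|^2]<\infty$. Then $\sum_kv^k$ converges a.s.
\end{lemma}

For $k\geq1$, define the increments
\[
u^k=x^k-\bar x^{k-1},\qquad s^k=x^k-x^{k-1}.
\]
The relaxation step \eqref{eq_relax} gives
\begin{equation}\label{eq_incr}
\bar x^k=x^k-\delta u^k,\qquad u^{k+1}=s^{k+1}+\delta u^k.
\end{equation}
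By \eqref{eq_proj}, the projection step \eqref{eq_step} gives, for $k\geq0$,
\begin{equation}\label{eq_P}
\langle u^{k+1}+\lambda\hat F^k,y-x^{k+1}\rangle\geq0\quad\text{for all }y\in\Omega.
\end{equation}

\begin{lemma}\label{lem_step}
Let $0\leq\delta<1$, $p\in\Omega$ and $D_k=\frac1{1-\delta}\|\bar x^k-p\|^2$. Then
\begin{equation}\label{eq_A}
D_{k+1}-D_k+(1+\delta)\|u^{k+1}\|^2\leq2\lambda\langle\hat F^k,p-x^{k+1}\rangle.
\end{equation}
\end{lemma}
\begin{proof}
Put $w=x^{k+1}-p$. Then
\begin{align*}
D_{k+1}-D_k&=\frac{\|w-\delta u^{k+1}\|^2-\|w-u^{k+1}\|^2}{1-\delta}\\
&=2\langle u^{k+1},w\rangle-(1+\delta)\|u^{k+1}\|^2,
\end{align*}
and $\langle u^{k+1},w\rangle\leq-\lambda\langle\hat F^k,w\rangle$ by \eqref{eq_P} with $y=p$.
\end{proof}

\section{Proof of Theorem~\ref{theo_main}}\label{app_main}

\begin{proof}
\emph{Step 1: fixing a sample path.}
By \eqref{eq_var} and Assumption~\ref{ass_batch}, $\sum_k\EE[\|\epsilon^k\|^2]<\infty$. Therefore the three series
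\begin{equation}\label{eq_series}
\sum_k\|\epsilon^k\|^2,\qquad\sum_k\epsilon^k,\qquad\sum_k\langle\epsilon^k,x^k\rangle
\end{equation}
converge a.s. Indeed, the first has finite mean, and Lemma~\ref{lem_mart} applies to the other two because $x^k$ is bounded and $\mc F_k$-measurable. Fix a sample path on which all three converge. The rest of the proof is deterministic.

\emph{Step 2: the energy estimate.}
Let $p\in\mc S$ and $k\geq1$. The lower bound on $\delta$ says that $1+\delta\geq1/\delta$. Hence, by \eqref{eq_incr},
\[
(1+\delta)\|u^{k+1}\|^2\geq\tfrac1\delta\|s^{k+1}\|^2+\delta\|u^k\|^2+2\langle u^k,s^{k+1}\rangle.
\]
By \eqref{eq_P} at index $k-1$ with $y=x^{k+1}$, the last term is at least $-2\lambda\langle\hat F^{k-1},s^{k+1}\rangle$. Thus \eqref{eq_A} gives
\begin{multline}\label{eq_B}
D_{k+1}-D_k+\tfrac1\delta\|s^{k+1}\|^2+\delta\|u^k\|^2\\
\leq2\lambda\langle\hat F^k,p-x^k\rangle+2\lambda\langle\hat F^{k-1}-\hat F^k,s^{k+1}\rangle.
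\end{multline}
The first term on the right is at most $2\lambda\langle\epsilon^k,p-x^k\rangle$, since $\langle\FF(x^k),x^k-p\rangle\geq\langle\FF(p),x^k-p\rangle\geq0$. Put $\gamma=\frac1\delta-2\lambda\ell>0$. By Assumption~\ref{ass_lip} and Young's inequality, the second term is at most
\begin{multline*}
2\lambda\big(\ell\|s^k\|+\|\epsilon^k-\epsilon^{k-1}\|\big)\|s^{k+1}\|\\
\leq\lambda\ell\|s^k\|^2+(\lambda\ell+\gamma)\|s^{k+1}\|^2+\tfrac{\lambda^2}{\gamma}\|\epsilon^k-\epsilon^{k-1}\|^2.
\end{multline*}
Since $\frac1\delta-(\lambda\ell+\gamma)=\lambda\ell$, inequality \eqref{eq_B} yields
\begin{equation}\label{eq_energy}
V_{k+1}(p)+\delta\|u^k\|^2\leq V_k(p)+\eta_k(p),
\end{equation}
where
\begin{align*}
V_k(p)&=\tfrac1{1-\delta}\|\bar x^k-p\|^2+\lambda\ell\|s^k\|^2,\\
\eta_k(p)&=2\lambda\langle\epsilon^k,p-x^k\rangle+\tfrac{\lambda^2}{\gamma}\|\epsilon^k-\epsilon^{k-1}\|^2.
\end{align*}

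\emph{Step 3: convergence.}
By \eqref{eq_series}, the series $\sum_k\eta_k(p)$ converges for every $p$. For $p\in\mc S$, the sequence $V_k(p)-\sum_{j=1}^{k-1}\eta_j(p)$ is therefore bounded below, and by \eqref{eq_energy} it decreases by at least $\delta\|u^k\|^2$ at step $k$. Hence $V_k(p)$ converges for every $p\in\mc S$ and, as $\mc S\neq\varnothing$ by Remark~\ref{rem_exist}, $u^k\to0$. By \eqref{eq_incr}, also $s^k\to0$ and $x^k-\bar x^k\to0$.

Since $\Omega$ is compact, some subsequence $x^{k_m}$ tends to a point $x^*\in\Omega$. Then $x^{k_m+1}\to x^*$, and $\hat F^{k_m}\to\FF(x^*)$ because $\epsilon^k\to0$. Passing to the limit in \eqref{eq_P} gives \eqref{eq_VI}, so $x^*\in\mc S$. Consequently $V_k(x^*)$ converges, and its limit is zero because $V_{k_m}(x^*)\to0$. Thus $\bar x^k\to x^*$, and so $x^k\to x^*$.
\end{proof}

\section{Proof of Theorem~\ref{theo_ave}}\label{app_ave}

\begin{proof}
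Let $p\in\Omega$ and $k\geq1$. By \eqref{eq_incr}, $x^k-x^{k+1}=\delta u^k-u^{k+1}$, so Young's inequality and $1+\delta\leq2$ give
\[
2\lambda\langle\hat F^k,x^k-x^{k+1}\rangle\leq2\lambda^2\|\hat F^k\|^2+\delta\|u^k\|^2+\|u^{k+1}\|^2.
\]
Add this to \eqref{eq_A} and set $W_k=D_k+\delta\|u^k\|^2$ to obtain
\begin{equation}\label{eq_tele}
2\lambda\langle\hat F^k,x^k-p\rangle\leq W_k-W_{k+1}+2\lambda^2\|\hat F^k\|^2.
\end{equation}
All the points $x^k$ and $\bar x^k$ lie in $\Omega$, so
\[
0\leq W_k\leq\big(\tfrac1{1-\delta}+\delta\big)R^2=(c-1)R^2.
\]
By monotonicity,
\begin{multline*}
\langle\FF(p),x^k-p\rangle\leq\langle\hat F^k,x^k-p\rangle\\
+\langle\epsilon^k,p-x^0\rangle+\langle\epsilon^k,x^0-x^k\rangle.
\end{multline*}
Multiply by $2\lambda$, sum over $k=1,\dots,K$ and use \eqref{eq_tele}. With $M_K=\sum_{k=1}^K\epsilon^k$, we have $2\lambda\langle M_K,p-x^0\rangle\leq R^2+\lambda^2\|M_K\|^2$. The resulting bound does not depend on $p$, hence
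\begin{multline*}
2\lambda K\op{err}(X^K)\leq cR^2+2\lambda^2\sum_{k=1}^K\|\hat F^k\|^2\\
+\lambda^2\|M_K\|^2+2\lambda\sum_{k=1}^K\langle\epsilon^k,x^0-x^k\rangle.
\end{multline*}
By \eqref{eq_var}, the last sum has mean zero, and the errors $\epsilon^k$ are orthogonal in $L^2$, so that $\EE[\|M_K\|^2]\leq K\sigma^2$. Taking expectations and dividing by $2\lambda K$ proves the claim.
\end{proof}

\end{document}
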